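# Decision Trees for Complete Categorical Data with Depth Polynomial in the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree can branch on any subset of the values of a categorical feature, so the number of possible tests is exponential. We show that shallow trees can nevertheless be found efficiently when the data is complete, meaning that every combination of values has a label. If some tree of depth $d$ classifies such a table correctly, a randomized polynomial-time algorithm finds a correct tree of depth $d^{O(1)}$, whatever the numbers of features and values. For a fixed number of features the depth is $O(d^3)$. With two features, this approximates the deterministic communication complexity of a total Boolean function up to a cube. A polynomial approximation would follow from the log-rank conjecture; ours is unconditional and also constructs the protocol. For complete tables with noisy labels and independent features, we find in randomized polynomial time a tree of depth $(d/\varepsilon)^{O(1)}$ whose accuracy is within $\varepsilon$ of the best tree of depth $d$.

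**Keywords:** Decision Trees · Categorical Data · Approximation Algorithms · Communication Complexity

## 1 Introduction

A decision tree is easy to interpret when it reaches each prediction after a few questions. On categorical data, the number of questions depends strongly on which ones are allowed. Asking whether a part was made by any tool from a given collection takes one test, while asking about the tools one at a time may take hundreds. This is the reason to allow *combinatorial branching*, where a node tests membership in an arbitrary subset of the values of one feature.

This freedom makes training difficult. A feature with $\ell$ values offers about $2^\ell$ tests, and the merit of a test may only show several levels below it. Heuristics such as CART [6] choose subsets by a local criterion and come with no general guarantee. Günlük, Kalagnanam, Li, Menickelly and Scheinberg [12] choose all the subsets together by integer programming. Their experiments support the thesis that a small accurate tree, when there is one, can be found in reasonable time. The worst-case running time of their method is exponential in $\ell$.

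In this paper we prove a version of that thesis in which the running time is polynomial and the depth may grow by a polynomial. Some assumption on the data is needed, because for general datasets an exponential loss in depth is unavoidable unless P = NP (see Section 3). We assume that the data is *complete*: every combination of feature values occurs. Examples are full factorial experiments, decision tables, and the predictions of a model that one wishes to explain. Our algorithms are randomized, and give three results.

- If a complete table has a correct tree of depth $d$, we find a correct tree of depth $d^{O(1)}$ in polynomial time. The depth is $O(d^3)$ when the number of features is fixed.
- If the labels are given by a large tree of description length $n$, and $d$ is the least depth of an equivalent tree, we find an equivalent tree of depth $d^{O(1)}$ in time $2^{d^{O(1)}}n^{O(1)}$.
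- If a complete table has arbitrary labels and independent features, we come within $\varepsilon$ of the best accuracy at depth $d$. This takes polynomial time and depth $(d/\varepsilon)^{O(1)}$.

None of the depth bounds depends on the number of values of a feature.

A tree on two categorical features is the same object as a two-party communication protocol. The first result therefore shows that deterministic communication complexity can be approximated up to a polynomial, in randomized polynomial time, from the communication matrix. To our knowledge, such an approximation was previously available only under the log-rank conjecture, and the unconditional guarantees were exponential in $d$.

Our approach is to measure progress against an optimal tree that the algorithm never sees. Sampling finds regions in which one label dominates. We show that a packing of such regions reveals information about the leaf of the optimal tree that a random point reaches. There are at most $d$ bits to reveal, so after a few rounds the packing must fail. When it fails, it exposes a large region with no exceptions at all.

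Section 2 reviews earlier work, and Section 3 fixes the notation and states the theorems. Section 4 treats correct trees, Section 5 treats noisy labels, and Section 6 concludes.

## 2 Related Work

Constructing optimal decision trees is NP-hard [15], and so is approximating the smallest tree equivalent to a given one within a constant factor [21]. Exact formulations include [5] for numerical features and [12] for categorical ones. For a complete table with *binary* features, dynamic programming over subcubes finds an optimal tree in polynomial time [11]. With combinatorial branching, the same recursion has exponentially many states even for two features.

Yao [24] introduced communication complexity and asked how hard it is to compute. Kushilevitz and Weinreb [16] proved hardness of approximation under cryptographic assumptions. NP-hardness was proved by Hirahara, Ilango and Loff [14] and, independently, by Gaspers, He and Mackenzie [9], who also rule out every fixed additive error. An exact polynomial-time algorithm is therefore unlikely, even for two features and complete data.

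The standard efficiently computable estimate is the rank $r$ of the matrix. The optimal depth lies between $\log r$ and $O(\sqrt r)$ [18, 22]. The log-rank conjecture of Lovász and Saks [17] asserts that it is at most $(\log r)^{O(1)}$, and the exponent cannot be smaller than two [10]. Bedaywi, Emmons, Haghtalab and Russell [4] study efficient protocol design for general games, where they show that an exponential loss is necessary. They also point out that strong hardness of approximation for total functions would refute the log-rank conjecture. Our results exclude superpolynomial NP-hardness gaps for total Boolean functions unless NP ⊆ BPP.

We use several known ideas. Proposition 3 is a form of exhaustive sampling for dense problems [3, 1]. Arguments about disjoint rectangles go back to Aho, Ullman and Yannakakis [2], and Harsha, Jain and Radhakrishnan [13] apply them to nearly monochromatic rectangles under product distributions. Entropy serves as a potential for conditioning in, for example, [20]. The passage from large monochromatic rectangles to protocols is due to Nisan and Wigderson [19], and we combine it with the budgeted recursion of Ehrenfeucht and Haussler [7]. Section 5 uses an energy argument in the style of Frieze and Kannan [8], and online gradient ascent [25]. The main new step is Proposition 4, which obtains exactly monochromatic boxes from approximate ones.

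## 3 Setting

There are $t$ features. Feature $j$ takes values in a finite set $G_j$ with at least two elements. We write $X=G_1\times\dots\times G_t$ and $N=|X|$. Each decision node of a tree tests whether $x_j\in A$, for some feature $j$ and some $A\subseteq G_j$. Each leaf has a label in $\{-1,+1\}$. A tree is *correct* for $f:X\to\{-1,+1\}$ if it agrees with $f$ on all of $X$. We write $\log$ for the logarithm to base two.

Every $f$ has a correct *lookup tree*, which identifies each feature by binary search. Its depth is $\sum_j\lceil\log|G_j|\rceil\le 2\log N$, and this can be far from optimal. For example, let the first feature be a string of $2^{d-1}$ signs, let the second be a position, and let $f$ return the sign at that position. Depth $d$ suffices, although the first feature has $2^{2^{d-1}}$ values and no two of them behave alike.

**Theorem 1.** *Let $f:X\to\{-1,+1\}$ be given by its complete table or by a decision tree, with the sets $G_j$ listed explicitly. Let $n$ be the input length, and let $d\ge1$ be the least depth of a correct tree. There is a randomized algorithm that, with probability at least $2/3$, finds a correct tree of depth*
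$$O\big(\min\{t^4d^3,\ d^{18}\}\big)$$
*in time $2^{d^{O(1)}}n^{O(1)}$. For fixed $t$ the time is $2^{O(d^3)}n^{O(1)}$. The algorithm does not need to know $d$.*

**Corollary 1.** *Given the complete table of $f$, a randomized polynomial-time algorithm returns a correct tree whose depth is $d^{O(1)}$ with probability at least $2/3$. For fixed $t$ the bound is $O(d^3)$, and the depth is then within a factor $O((\log N)^{2/3})$ of the optimum.*

For $t=2$, give $x_1$ to one player and $x_2$ to the other. A test is then a one-bit message, and $d$ is the deterministic communication complexity of $f$.

To describe noisy data, let $\mu(x)$ be the fraction of the samples that have feature vector $x$, and let $y(x)\in[-1,1]$ be their average label. The accuracy of a tree $T$ is $(1+\mathbb E_\mu[Ty])/2$. The features are *independent* if $\mu=\mu_1\times\dots\times\mu_t$, as in a factorial design with equal replication.

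**Theorem 2.** *There is a randomized algorithm that takes a rational product distribution $\mu$, the complete table of a rational function $y:X\to[-1,1]$, and positive integers $d$ and $1/\varepsilon$. It returns a tree of depth $(d/\varepsilon)^{O(1)}$. With probability at least $2/3$, the accuracy of this tree is at least the best accuracy of a tree of depth $d$, minus $\varepsilon$. The running time is bounded by a fixed polynomial in the input length.*

The assumptions on the data cannot simply be dropped, as a known reduction from coloring shows (see [4]). Given a graph, label $(u,u)$ positive for each vertex $u$, and label $(u,v)$ negative for each edge. A coloring with $q=2^{d-1}$ colors gives a tree of depth $d$ that fits these samples. Conversely, a fitting tree of depth $D$ gives a coloring with $2^D$ colors, in which $u$ is colored by the leaf that $(u,u)$ reaches. For $q\ge4$ it is NP-hard to color a $q$-colorable graph with $\binom{q}{\lfloor q/2\rfloor}-1$ colors [23]. On incomplete tables it is therefore NP-hard to achieve even depth $2^{d-2}$, for each $d\ge3$.

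## 4 Constructing a Correct Tree

We first collect three tools. We then use them to find one large region on which $f$ is constant, and finally assemble such regions into a tree.

### 4.1 The basic tools

A *box* is a set $B=B_1\times\dots\times B_t$ with $B_j\subseteq G_j$. It is *pure* if $f$ is constant on it. We write $B[j\leftarrow A]$ for the box whose $j$th side is replaced by $A$. In the same way, $\mu[j\leftarrow\nu_j]$ is the product distribution $\mu$ with its $j$th factor replaced by $\nu_j$.

For the analysis, fix an optimal tree $T^*$ of depth at most $d$. We identify each leaf with the box $\Lambda$ of points that reach it. Note that $\Lambda_j=G_j$ unless feature $j$ is tested on the path to $\Lambda$. For distributions $\mu,\nu$ on $X$ we use the following notation.

- $L(\mu)$ is the distribution of the leaf reached by a point drawn from $\mu$.
- $H(\mu)$ is the entropy of $L(\mu)$ in nats, so that $0\le H(\mu)<d$.
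- $\Delta(\mu,\nu)$ is the total variation distance between $L(\mu)$ and $L(\nu)$.
- $q_j(\mu)$ is the probability under $\mu$ that the path tests feature $j$, so that $\sum_jq_j(\mu)\le d$.

The algorithms never compute these quantities.

Our first observation is that a change of many factors can be charged to changes of one factor, all made at the same base distribution.

**Proposition 1.** *Let $\mu,\nu$ be product distributions, and let $\Delta_j=\Delta(\mu,\mu[j\leftarrow\nu_j])$. Then $\Delta(\mu,\nu)\le\sum_j\Delta_j$, and $\Delta_j\le q_j(\mu)$ for every $j$.*

*Proof.* For a leaf with $\mu(\Lambda)>0$, put $\rho_j=\nu_j(\Lambda_j)/\mu_j(\Lambda_j)$. Taking expectations over $\Lambda\sim L(\mu)$, we have
$$\Delta(\mu,\nu)=\mathbb E\Big(1-\prod_j\rho_j\Big)_+,\qquad \Delta_j=\mathbb E(1-\rho_j)_+ .$$
The first claim follows from
$$\prod_j\rho_j\ \ge\ \prod_j\min\{\rho_j,1\}\ \ge\ 1-\sum_j(1-\rho_j)_+ .$$
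The second holds because $\rho_j=1$ when the path does not test $j$. ∎

Next, a change of one factor that moves the leaf distribution lowers the entropy on average.

**Proposition 2.** *Let $\mu$ be a product distribution, and let $\mu_j=\sum_ip_i\nu^i_j$ be a convex combination of distributions. Put $\mu^i=\mu[j\leftarrow\nu_j^i]$. Then*
$$H(\mu)-\sum_ip_iH(\mu^i)\ \ge\ 2\sum_ip_i\,\Delta(\mu,\mu^i)^2 .$$

*Proof.* We have $L(\mu)=\sum_ip_iL(\mu^i)$. The left side therefore equals $\sum_ip_i\,\mathrm{KL}\big(L(\mu^i)\,\|\,L(\mu)\big)$. Apply Pinsker's inequality to each term. ∎

The third tool optimizes over product distributions of bounded density. It is our only use of randomness. Inequalities between measures are meant pointwise.

**Proposition 3.** *Let $\mu$ be a product distribution, $S$ a set of $p\ge1$ features, $\kappa\ge1$ and $\xi\in(0,1)$. Call a product distribution $\nu$ feasible if $\nu_j\le\kappa\mu_j$ for $j\in S$ and $\nu_j=\mu_j$ for $j\notin S$. Let $\psi:X\to[0,1]$ be given by a table or a tree. With probability at least $1/2$, one can find a feasible $\nu$ that maximizes $\mathbb E_\nu\psi$ up to an additive $\xi$. The running time is*
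$$\exp\!\big(O(p^4\xi^{-2}\log^2(2\kappa p/\xi))\big)$$
*times a polynomial in the input length.*

*Proof.* Let $\eta=\xi/(4p)$ and $k=\lceil\ln(4\kappa/\eta)/(2\eta^2)\rceil$. One trial treats the features $j\in S$ in turn. It draws $k$ fresh points from $\mu$. For each $a\in G_j$, it computes the average $\hat g(a)$ of $\psi$ over these points with their $j$th coordinate replaced by $a$. It then chooses a distribution $\nu_j\le\kappa\mu_j$ that maximizes $\mathbb E_{\nu_j}\hat g$, by filling the values in decreasing order of $\hat g$.

Let $\nu^*$ be optimal. When feature $j$ is treated, let $\sigma$ be $\nu^*$ with the previously treated factors replaced by those already chosen. Put $g(a)=\mathbb E_{x\sim\sigma}\,\psi(a,x_{-j})$, and call $a$ *bad* if $|\hat g(a)-g(a)|>\eta$.

Suppose that the $k$ points were drawn from $\sigma$. By Hoeffding's inequality, each value would be bad with probability at most $\eta/(2\kappa)$. With probability at least $1/2$, the bad values would then have $\mu_j$-measure at most $\eta/\kappa$. Since $\sigma\le\kappa^p\mu$, this event has probability at least $\kappa^{-pk}/2$ under the actual sampling.

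On this event, every distribution bounded by $\kappa\mu_j$ gives $g$ and $\hat g$ expectations that differ by at most $2\eta$. Replacing $\nu_j^*$ by $\nu_j$ thus lowers the objective by at most $4\eta$. A trial therefore loses at most $\xi$ with probability at least $(2\kappa^{pk})^{-p}$. We run $\lceil(2\kappa^{pk})^p\rceil$ trials and keep the best. Each objective value is computed exactly, by summing over the cells or the leaves of the input. ∎

Repetition makes the failure probability negligible, at a cost logarithmic in the total number of calls. From now on we assume that every call succeeds.

### 4.2 Finding a pure box

For the moment, suppose that $d$ is known. Call two values of a feature *equivalent* if exchanging them never changes $f$. Equivalence can be tested in polynomial time; for a tree input, it suffices to inspect pairs of leaves with different labels. We keep one value from each class and discard the features that have a single class. A correct tree for the reduced function extends to the original one.

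Values that go the same way at every node of $T^*$ testing their feature are equivalent. Since $T^*$ has fewer than $2^d$ decision nodes, the reduced instance satisfies
$$t<2^d,\qquad |X|\le 2^{2^d}. \tag{1}$$
We may assume that $t\ge2$, since otherwise one test suffices. Define
$$w=\min\{t,8d^2\},\quad m=2^{d+2},\quad h=16w^2d,\quad c=(d+2)h,\quad W=\min\{t,h+w\}.$$

The following procedure either finds a pure box or proposes a short list of new distributions.

**Step$(\mu,J)$.** The input is a product distribution $\mu$ and a set $J$ of $w$ features. Choose a label $b$ with $\mu(f=b)\le1/2$. Set the *residual capacities* $r_j=\mu_j$ for $j\in J$. For $i=1,\dots,m/2$, do the following.

1. Set $r'_j=r_j$ for $j\in J$. Look for a point $x$ with $f(x)=b$ such that $r'_j(x_j)>0$ for all $j\in J$ and $\mu_j(x_j)>0$ for all $j\notin J$. Give it the weight $\pi(x)=\min_{j\in J}r'_j(x_j)$, and subtract this weight from $r'_j(x_j)$ for each $j\in J$. Repeat until no such point is left.
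2. If the total weight assigned in item 1 is at most $1/4$, stop. Return the box $R$ with $R_j=\operatorname{supp}r'_j$ for $j\in J$ and $R_j=\operatorname{supp}\mu_j$ for $j\notin J$.
3. Otherwise, find a product distribution $\nu^i$ that differs from $\mu$ on at most $d$ features outside $J$ and satisfies
$$\nu^i(f=b)\ge\tfrac78,\qquad \nu^i_j\le m\,r_j\quad(j\in J).\tag{2}$$
Subtract $\nu_j^i/m$ from $r_j$ for each $j\in J$.

If all $m/2$ rounds are completed, then for every $j\in J$ we have the convex combination
$$\mu_j=\sum_{i=1}^{m/2}\frac1m\,\nu_j^i+\frac12\,(2r_j).\tag{3}$$
In this case the procedure returns the *children* of $\mu$. These are the distributions obtained by replacing one factor $\mu_j$, $j\in J$, by one of its components in (3).

**Proposition 4.** *The procedure has the following properties.*

*(i) Item 3 can be carried out with Proposition 3.*

*(ii) A returned box $R$ is pure, and $\mu_j(R_j)\ge1/4$ for all $j$.*

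*(iii) Suppose that $J$ consists of $w$ features with the largest values of $q_j(\mu)$, and that no box is returned. Then some child $\mu'$ has $H(\mu')\le H(\mu)-1/(16w^2)$.*

*Proof.* (i) The weights $\pi$ sum to more than $1/4$. Hence some leaf $\Lambda$ of $T^*$ with label $b$ has $\pi(\Lambda)>1/m$. The $j$th marginal of $\pi$ is at most $r_j$, so $r_j(\Lambda_j)>1/m$ for all $j\in J$.

Let $x\in\Lambda$ have positive weight, and let $S$ be the set of features outside $J$ that are tested on the path to $\Lambda$. Consider the product distribution whose $j$th factor is

- $r_j$ conditioned on $\Lambda_j$, for $j\in J$;
- the point mass at $x_j$, for $j\in S$;
- $\mu_j$, for every other $j$.

It is supported on $\Lambda$, and it satisfies the capacity constraints in (2).

The algorithm tries every weighted point $x$ and every set $S$ of at most $d$ features outside $J$. Its base distribution has the normalized $r_j$ on $J$, the point masses on $S$, and $\mu_j$ elsewhere. Each $r_j$ has total mass $1-(i-1)/m$, so the capacity constraints are those of Proposition 3 on the set $J$, with $\kappa=m-i+1$. For the right $x$ and $S$, the largest feasible value of $\nu(f=b)$ is $1$. Accuracy $\xi=1/8$ therefore gives (2).

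(ii) When item 1 stops, $R$ contains no point with label $b$. For $j\in J$ we have $r'_j\le\mu_j$, and $r'_j$ has mass at least $1/2-1/4$. For $j\notin J$ we have $\mu_j(R_j)=1$.

(iii) The leaf of $T^*$ determines $f$, so (2) gives $\Delta(\mu,\nu^i)\ge7/8-1/2=3/8$. If there is a feature $j\notin J$, then $w=8d^2$ and $q_j(\mu)\le d/w=1/(8d)$. At most $d$ such features change in $\nu^i$. Proposition 1 now gives, for every $i$,
$$\sum_{j\in J}\Delta\big(\mu,\mu[j\leftarrow\nu_j^i]\big)\ \ge\ \frac38-\frac18=\frac14 .$$
For some $j\in J$, the average of the $j$th term over $i=1,\dots,m/2$ is thus at least $1/(4w)$. Apply Proposition 2 to (3) for this $j$. By convexity of the square, the average entropy of the children is at most $H(\mu)-1/(16w^2)$. ∎

As the entropy cannot keep falling, a shallow search must reach a pure box.

**Proposition 5.** *In any nonempty box $C$ one can find a pure box $R\subseteq C$ such that $|R_j|\ge2^{-c}|C_j|$ for all $j$, and $R_j\ne C_j$ for at most $W$ features. The time is $2^{d^{O(1)}}n^{O(1)}$, and it is $2^{O(d^2)}n^{O(1)}$ for fixed $t$.*

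*Proof.* Start from the uniform distribution $u$ on $C$. Run Step for every set $J$ of $w$ features, and continue from all children, for $h$ levels. Stop as soon as a box is returned. If this never happened, Proposition 4(iii) would give a distribution of entropy at most $H(u)-h/(16w^2)<0$.

The box is returned at some $\mu$ obtained from $u$ by at most $h-1$ replacements. Each replacement changes one factor and multiplies its entries by at most $m$. Hence $\mu_j\le m^{h-1}u_j$, and Proposition 4(ii) gives $u_j(R_j)\ge m^{-h}=2^{-c}$. The side $R_j$ differs from $C_j$ only if factor $j$ was replaced or $j$ lies in the last set $J$.

The search runs Step at most $(t^wwm)^{O(h)}$ times. Each pass in item 1 exhausts the capacity of some value, so there are at most $\sum_j|G_j|$ passes per round. The required point is found by scanning the cells or leaves of the input. Each use of Proposition 3 costs $2^{O(w^4d^2)}n^{O(1)}$, and there are at most $(t+1)^d$ sets $S$. Denominators grow by a factor of at most $m$ per level. Together with (1), this gives the stated times. ∎

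### 4.3 Choosing the tree topology

A pure box is disjoint from all leaves of $T^*$ that have the opposite label. One of its sides must therefore exclude many of them. We cannot tell which side this is, so we try each with a smaller budget and keep one that works.

**Build$(B,k)$.** If $B$ is empty or pure, return a leaf. Otherwise, if $k=0$, fail. Otherwise try each set $K$ of $\min\{t,4Wd\}$ features. For each $K$, start with $C=B$ and an empty list, and repeat the following.

1. Call Build$(C,k-1)$. If it returns a tree, combine this tree with the list as described below, and return the result.
2. Find a pure box $R\subseteq C$ by Proposition 5. Call Build$(C[j\leftarrow R_j],k-1)$ for each $j\in K$.
3. If all these calls fail, go to the next $K$. Otherwise choose a successful $j$, append $(j,R_j)$ and its tree to the list, and replace $C_j$ by $C_j\setminus R_j$.

If every $K$ is abandoned, fail.

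Each new entry multiplies $|C|$ by at most $1-2^{-c}$. By (1), a list has at most $2^{c+d}$ entries.

The listed sets that belong to one feature are disjoint. The combined tree uses $c+d+1$ tests on each feature $j\in K$ to learn which of them, if any, contains $x_j$. This determines the earliest entry whose set contains the corresponding coordinate of $x$. The point $x$ was still in $C$ when that entry was made, so the tree of that entry classifies it correctly. If there is no such entry, then $x$ lies in the final box $C$, and we use the tree from item 1.

By induction, any tree returned by Build$(B,k)$ is correct on $B$. Its depth is at most
$$k\cdot\min\{t,4Wd\}\cdot(c+d+1).\tag{4}$$

**Proposition 6.** *Build$(X,2Wd)$ returns a tree.*

*Proof.* Let $n_b(B)$ be the number of leaves of $T^*$ with label $b$ that meet $B$. Put $\Phi(B)=n_{-1}(B)\,n_{+1}(B)$ and $\theta=1-1/W\ge1/2$. We show by induction on $k$ that Build$(B,k)$ succeeds whenever $\theta^k\Phi(B)<1$. This suffices, since $\Phi(X)\le4^d$ and $\theta^{2Wd}\le e^{-2d}$.

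If $\Phi(B)=0$, then $B$ is empty or pure. This covers the case $k=0$.

Suppose now that $\Phi(B)>0$. Call a feature *frequent* if, for some label $b$, it is tested on the paths to at least $n_b(B)/(2W)$ of the leaves counted by $n_b(B)$. Each path tests at most $d$ features, so at most $4Wd$ features are frequent. Consider a set $K$ that contains all of them. We claim that this $K$ is never abandoned.

Let $C$ be the current box. If $\Phi(C)\le\theta\Phi(B)$, then item 1 succeeds by induction. Otherwise $n_b(C)>n_b(B)/2$ for both labels $b$.

Let the pure box $R$ have label $-b$. Every leaf $\Lambda$ counted by $n_b(C)$ is disjoint from $R$, so $\Lambda_j\cap R_j=\emptyset$ for some $j$. Such a feature has $R_j\ne C_j$, because $\Lambda$ meets $C$. It is also tested on the path to $\Lambda$, because $R_j$ is nonempty.

At most $W$ features have $R_j\ne C_j$, so one of them separates $R$ from at least $n_b(C)/W$ of these leaves. This feature $j$ is frequent, and
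$$\Phi(C[j\leftarrow R_j])\le\theta\,\Phi(C)\le\theta\,\Phi(B).$$
The corresponding call in item 2 succeeds by induction. This proves the claim, and since the list has bounded length, the procedure returns a tree. ∎

### 4.4 Computational tractability

*Proof of Theorem 1.* Put $k=2Wd$ in (4). Since $w,W\le t$ and $c=O(w^2d^2)$, the depth is $O(t^4d^3)$. Since $w\le8d^2$, we also have $W=O(d^5)$ and $c=O(d^6)$, which gives $O(d^{18})$.

One call of Build makes at most $t^{|K|}(2^{c+d}+1)(|K|+1)$ recursive calls, and the recursion has depth $2Wd$. By (1) and Proposition 5, the total time is $2^{d^{O(1)}}n^{O(1)}$. For fixed $t$, there are $2^{O(d^2)}$ recursive calls per call and $O(d)$ levels, so the time is $2^{O(d^3)}n^{O(1)}$. These bounds also cover writing out the tree.

If $d$ is unknown, we try $d'=1,2,\dots$ and cut off each attempt at the time bound for $d'$. We accept the first tree that is correct and meets the depth bound for $d'$. Correctness can be checked by intersecting its leaves with the cells or leaves of the input. The attempt $d'=d$ succeeds with probability at least $2/3$. ∎

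*Proof of Corollary 1.* Let $P$ be a polynomial such that Theorem 1 gives depth at most $P(d)$ in time $2^{P(d)}n^a$. For fixed $t$ we can take $P(d)=O(d^3)$. Run that algorithm for $Nn^a$ steps. Return its output if there is one and it is shallower than the lookup tree. Otherwise return the lookup tree.

If $2^{P(d)}\le N$, the run finishes with probability at least $2/3$. If not, the lookup tree has depth at most $2\log N<2P(d)$. The approximation factor follows from $\min\{d^3,\log N\}\le d\,(\log N)^{2/3}$. ∎

For fixed $t$ we also get a guarantee on size. A tree with $s\ge2$ leaves has a node with between $s/3$ and $2s/3$ leaves below it, and $t$ tests decide whether a point reaches that node. Recursing on both outcomes gives $d=O(t\log s)$. Hence, if some correct tree has $s$ leaves, Corollary 1 finds one with $2^{O(\log^3s)}$ leaves.

## 5 Handling Noisy Labels

Now let $T^*$ be a most accurate tree of depth at most $d$. Propositions 1–3 remain valid, but the procedure Step does not. The regions it finds are small, and they could consist entirely of noise. We replace the packing by a mixture that approximates the whole distribution.

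For a product distribution $\sigma$, define
$$\operatorname{gap}(\sigma)=\mathbb E_\sigma[T^*y]-|\mathbb E_\sigma y| .$$
This measures how much better $T^*$ is than a single leaf. We use the parameters
$$\lambda=\frac{\varepsilon^2}{48},\quad \tau=\frac{\varepsilon\lambda}{24d},\quad \alpha=\frac{\varepsilon\tau}{8d},\quad \delta=\frac{\alpha}{16},\quad D=1+\frac1\delta,$$
$$k_0=\lceil D/\lambda\rceil,\quad \beta=2^dk_0,\quad \Gamma=\beta^{k_0^2d},\quad M=\lceil\Gamma/\delta^2\rceil .$$
Note that $\log M=(d/\varepsilon)^{O(1)}$. In this section, *efficiently* means in time $2^{(d/\varepsilon)^{O(1)}}$ times a polynomial in the input length.

### 5.1 Decomposing the distribution

**Proposition 7.** *Given a product distribution $\sigma$, one can efficiently find product distributions $\nu^1,\dots,\nu^M$ with the following properties.*

*(i) Their average $\bar\nu$ is within total variation distance $3\delta$ of $\sigma$.*

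*(ii) On average over $z$, the distribution $\nu^z$ differs from $\sigma$ on at most $3d/\lambda$ features.*

*(iii) For every $z$, we have $\big|\mathbb E_{\nu^z}[T^*y]-\mathbb E_{\nu^z}T^*\cdot\mathbb E_{\nu^z}y\big|\le\varepsilon/4$.*

*Proof.* Say that a product distribution $\nu$ has *level* $k$ if $\nu_j\le\beta^k\sigma_j$ for all $j$, and $\nu_j=\sigma_j$ for all but at most $kd$ features. Given $\varphi:X\to[0,1]$, assign to such a pair $(\nu,k)$ the score
$$s(\nu,k)=(\mathbb E_\nu y)^2-\frac1\delta\,\mathbb E_\nu\varphi-\lambda k .$$
A pair with $k>k_0$ has a lower score than $(\sigma,0)$, so the maximum is attained at a level $k\le k_0$.

We can efficiently find a pair of level at most $k_0$ whose score is within $\lambda$ of the maximum. Indeed, $(\mathbb E_\nu y)^2=\max_a(2a\,\mathbb E_\nu y-a^2)$. We enumerate $a$ on a grid of spacing $\lambda/2$ in $[-1,1]$, the level $k$, and the set of changed features, for which there are at most $2^t\le N$ choices. In each case Proposition 3, after rescaling, maximizes $\mathbb E_\nu[2ay-\varphi/\delta]$ to within $\lambda/2$.

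*Any pair found in this way satisfies (iii).* Draw $\Lambda\sim L(\nu)$, and let $V$ be the variance of $\mathbb E_\nu[y\mid\Lambda]$. The average of $s(\nu|_\Lambda,k+1)$ is $s(\nu,k)+V-\lambda$, where $\nu|_\Lambda$ is $\nu$ conditioned on $\Lambda$.

If $\nu(\Lambda)\ge1/\beta$, then $\nu|_\Lambda$ has level $k+1$, so its score is at most $s(\nu,k)+\lambda$. The other leaves have total probability at most $2^d/\beta\le\lambda/D$, and for them the score formula gives at most $s(\nu,k)+D$. Hence $V\le3\lambda$. Since $T^*$ is constant on each leaf, the Cauchy–Schwarz inequality bounds the covariance in (iii) by $\sqrt{3\lambda}=\varepsilon/4$.

Comparing the pair with $(\sigma,0)$ also gives
$$\lambda k+\frac1\delta\big(\mathbb E_\nu\varphi-\mathbb E_\sigma\varphi\big)\le2.\tag{5}$$

*We now choose the penalties $\varphi$.* Start with $\varphi_1=0$. In round $z$, find a pair $(\nu^z,k_z)$ for $\varphi_z$. On the support of $\sigma$, put $g_z=\nu^z/\sigma-1$, and let $\varphi_{z+1}$ be $\varphi_z+(\delta/\Gamma)g_z$ clipped to $[0,1]$.

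In $L^2(\sigma)$ we have $\|g_z\|^2\le\Gamma$. Clipping does not increase the distance to any $\varphi^*:X\to[0,1]$, so
$$\|\varphi_{z+1}-\varphi^*\|^2\le\|\varphi_z-\varphi^*\|^2-\frac{2\delta}{\Gamma}\langle g_z,\varphi^*-\varphi_z\rangle+\frac{\delta^2}{\Gamma}.$$
Summing over $z$ gives $\frac1M\sum_z\langle g_z,\varphi^*-\varphi_z\rangle\le\delta$. Take $\varphi^*$ to be the indicator of the set where $\bar\nu>\sigma$. Then
$$\mathrm{TV}(\bar\nu,\sigma)\le\delta+\frac1M\sum_z\big(\mathbb E_{\nu^z}\varphi_z-\mathbb E_\sigma\varphi_z\big).$$
Averaging (5) over $z$ now yields
$$\frac{\lambda}{M}\sum_zk_z+\frac1\delta\,\mathrm{TV}(\bar\nu,\sigma)\le3 .$$
Both terms are nonnegative, which proves (i) and (ii). ∎

### 5.2 Choosing the branching rules

We temporarily allow randomized multiway branching. A *rule* on feature $j$ sends the value $a$ to branch $z\in\{1,\dots,M\}$ with probability $Q_j(z\mid a)$. Under $\sigma$, let $p_z$ be the probability of branch $z$, and let $\sigma^z$ be the conditional distribution on that branch. It differs from $\sigma$ only in factor $j$.

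**Proposition 8.** *Given a product distribution $\sigma$, one can efficiently compute one rule for each feature, with the following property. If $\operatorname{gap}(\sigma)>\varepsilon$, then one of these rules satisfies*
$$H(\sigma)-\sum_zp_zH(\sigma^z)\ge\alpha^2/2 .$$

*Proof.* Take the mixture of Proposition 7. Let $Q_j(z\mid a)$ be proportional to $\nu_j^z(a)$, choosing it arbitrarily if $\bar\nu_j(a)=0$. Round each distribution $Q_j(\cdot\mid a)$ to $O(\log M)$ binary digits, moving it by at most $\delta$ in total variation.

Let $\bar\Delta=\frac1M\sum_z\Delta(\sigma,\nu^z)$. We use (i), then (iii), then the bound $|\mathbb E_{\nu^z}T^*-\mathbb E_\sigma T^*|\le2\Delta(\sigma,\nu^z)$, and then (i) again:
$$\begin{aligned}
\mathbb E_\sigma[T^*y]&\le\frac1M\sum_z\mathbb E_{\nu^z}T^*\cdot\mathbb E_{\nu^z}y+\frac\varepsilon4+6\delta\\
&\le|\mathbb E_\sigma y|+2\bar\Delta+\frac\varepsilon4+12\delta .
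\end{aligned}$$
Since $12\delta\le\varepsilon/4$, a gap above $\varepsilon$ forces $\bar\Delta>\varepsilon/4$.

Put $\bar\Delta_j=\frac1M\sum_z\Delta(\sigma,\sigma[j\leftarrow\nu_j^z])$. Proposition 1 gives $\sum_j\bar\Delta_j>\varepsilon/4$. By the same proposition and (ii), the features with $q_j(\sigma)<\tau$ contribute at most $3d\tau/\lambda=\varepsilon/8$ to this sum. There are at most $d/\tau$ other features, so one of them has $\bar\Delta_j\ge\alpha$. Fix this $j$.

We compare two joint distributions of a branch and a point. In the first, $z$ is uniform and $x$ is drawn from $\sigma[j\leftarrow\nu_j^z]$. In the second, $x$ is drawn from $\sigma$ and $z$ is chosen by the rule. By (i) and the rounding, they are within distance $4\delta$ of each other.

In the first distribution, the pair (branch, leaf) is at distance $\bar\Delta_j$ from the product of the uniform distribution and $L(\sigma)$. In the second, it is therefore at distance at least $\alpha-8\delta=\alpha/2$ from the product of $(p_z)$ and $L(\sigma)$. That is,
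$$\sum_zp_z\,\Delta(\sigma,\sigma^z)\ge\alpha/2 .$$
Proposition 2 and the convexity of the square complete the proof. ∎

### 5.3 Maximizing accuracy

*Proof of Theorem 2.* Let $k=\lceil4d/(\varepsilon\alpha^2)\rceil$. Starting from $\mu$, compute the $t$ rules of Proposition 8. Do the same on every branch of positive probability of every rule, for $k$ levels. Working upward, choose at each node either the best constant label or the best of the $t$ rules. This gives a randomized tree whose expected correlation with $y$ is largest among all such choices.

Consider the particular choice that stops when the gap is at most $\varepsilon$, and otherwise uses the rule promised by Proposition 8. Each branching lowers the expected entropy by at least $\alpha^2/2$. The expected number of branchings on a random path is thus at most $2d/\alpha^2$. By Markov's inequality, the path reaches level $k$ with probability at most $\varepsilon/2$.

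Compared with $T^*$, this choice loses at most $\varepsilon$ in correlation at nodes where it stops early, and at most $2$ at level $k$. The computed tree therefore has expected correlation at least $\mathbb E_\mu[T^*y]-2\varepsilon$. This is a loss of at most $\varepsilon$ in accuracy.

The expected correlation is affine in the distribution $Q_j(\cdot\mid a)$ of any single node and value. We can therefore replace these distributions, one at a time, by point masses in their supports without lowering it. Each resulting $M$-way split is implemented by $\lceil\log M\rceil$ levels of subset tests. The depth is $k\lceil\log M\rceil=(d/\varepsilon)^{O(1)}$.

The search has $O((tM)^k)$ nodes, and $t^k\le k!\,e^t\le k^kN^2$. The rounding in Proposition 8 keeps the weights at all nodes of polynomial bit length. The total time is thus $2^{P(d/\varepsilon)}n^{O(1)}$ for some polynomial $P$, where $n$ is the input length.

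If $2^{P(d/\varepsilon)}\le N$, this time is polynomial. Otherwise we return the lookup tree for the sign of $y$. It has the largest possible accuracy, and its depth is less than $2P(d/\varepsilon)$. ∎

## 6 Concluding Remarks

On complete tables, the exponential number of branching rules does not prevent efficient training with a guarantee. A correct tree of depth polynomial in the optimum can be found in randomized polynomial time. When the features are independent, the best accuracy at a given depth can be approached in the same way. For two features, the first result gives the polynomial approximability of communication complexity that the log-rank conjecture predicts, although it does not decide the conjecture.

These results are theoretical. The exponents are large, we report no experiments, and the output does not have a prescribed topology. For the very small depths considered in [12], exact optimization remains the practical method.

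Several questions are left open. Can the cubic bound for two features be made quadratic? Can the sampling in Proposition 3 be removed without losing polynomial time? Finally, how much dependence among the features can be allowed before the loss in depth becomes exponential?

## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
2. A. V. Aho, J. D. Ullman, M. Yannakakis. On notions of information transfer in VLSI circuits. *STOC*, 1983.
3. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.
4. M. Bedaywi, S. Emmons, N. Haghtalab, S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
5. D. Bertsimas, J. Dunn. Optimal classification trees. *Machine Learning* 106, 2017.
6. L. Breiman, J. H. Friedman, R. A. Olshen, C. J. Stone. *Classification and Regression Trees*. Chapman & Hall, 1984.
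7. A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inform. Comput.* 82, 1989.
8. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
9. S. Gaspers, T. Z. He, S. Mackenzie. NP-hardness and additive inapproximability of deterministic communication complexity. arXiv:2508.05597.
10. M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. *SIAM J. Comput.* 47, 2018.
11. D. Guijarro, V. Lavín, V. Raghavan. Exact learning when irrelevant variables abound. *Inform. Process. Lett.* 70, 1999.
12. O. Günlük, J. Kalagnanam, M. Li, M. Menickelly, K. Scheinberg. Optimal decision trees for categorical data via integer programming. *J. Global Optim.* 81, 2021.
13. P. Harsha, R. Jain, J. Radhakrishnan. Partition bound is quadratically tight for product distributions. *ICALP*, 2016.
14. S. Hirahara, R. Ilango, B. Loff. Communication complexity is NP-hard. Preprint, 2025.
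15. L. Hyafil, R. L. Rivest. Constructing optimal binary decision trees is NP-complete. *Inform. Process. Lett.* 5, 1976.
16. E. Kushilevitz, E. Weinreb. On the complexity of communication complexity. *STOC*, 2009.
17. L. Lovász, M. Saks. Lattices, Möbius functions and communication complexity. *FOCS*, 1988.
18. S. Lovett. Communication is bounded by root of rank. *J. ACM* 63, 2016.
19. N. Nisan, A. Wigderson. On rank vs. communication complexity. *Combinatorica* 15, 1995.
20. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
21. D. Sieling. Minimization of decision trees is hard to approximate. *J. Comput. Syst. Sci.* 74, 2008.
22. B. Sudakov, I. Tomon. Matrix discrepancy and the log-rank conjecture. *Math. Program.*, 2024.
23. M. Wrochna, S. Živný. Improved hardness for H-colourings of G-colourable graphs. *SODA*, 2020.
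24. A. C.-C. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.
25. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
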